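# Private Distinct Counting with Down-Sensitivity Error Takes Time $N^{\Theta(1/\varepsilon)}$ Under a Strong Planted Clique Hypothesis

Claude

*Autonomous unpublished manuscript*

## Abstract

Knop and Steinke count distinct elements under person-level differential privacy in polynomial time. On some datasets of size $N$, their error is polynomially larger than that of the shifted inverse mechanism, which is bounded by the down sensitivity but takes time $N^{O(\log(N)/\varepsilon)}$. We determine the cost of closing this gap.

Assume that detecting a planted clique requires time $n^{\Omega(\log n)}$. We prove that, for every small enough fixed $\varepsilon$, attaining the down sensitivity with probability $3/4$ requires time $N^{\Omega(1/\varepsilon)}$, even with super-polylogarithmic slack. Under the same assumption, every algorithm whose running time is polynomial in $N$ and $1/\varepsilon$ loses a factor $N^{\Omega(1)}$ in accuracy.

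The exponent $1/\varepsilon$ is tight. Unconditionally, for $\varepsilon\le 1$ and any constant confidence, we give an $\varepsilon$-DP algorithm that runs in time $N^{O(1/\varepsilon)}$ and matches the guarantee of the shifted inverse mechanism up to constants.

## 1 Introduction

Suppose that each of $n$ people holds a finite set of items, such as the words they have typed, and we wish to publish how many different items there are. Formally, the dataset is $D=(u_1,\dots,u_n)$, its size is $\|D\|:=n+\sum_i|u_i|$, and the target is
$$\mathrm{DC}(D):=\Big|\bigcup_{i\in[n]}u_i\Big|.$$
Person-level differential privacy (DP) [DMNS06] asks us to hide the presence of an entire set $u_i$, however large it is.

Knop and Steinke [KS23] pose the problem of privately releasing the largest possible lower confidence bound on $\mathrm{DC}(D)$. They use maximum flow to compute $\mathrm{DC}(D;\ell)$, the largest count achievable when each person keeps at most $\ell$ items. They then select $\hat\ell$ privately and release
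$$\mathrm{DC}(D;\hat\ell)-\tfrac{2\hat\ell}{\varepsilon}\log\tfrac1{2\beta}+\mathrm{Lap}(2\hat\ell/\varepsilon).\tag{1}$$
The running time is a fixed polynomial that does not depend on $\varepsilon$ or on the failure probability $\beta$. We ask how much more accurate an efficient algorithm can be.

The natural benchmark is the *down sensitivity* at radius $K$,
$$\mathrm{DS}_K(D):=\max_{S\subseteq[n],\,|S|\le K}\ \mathrm{DC}(D)-\mathrm{DC}(D_{-S}),$$
where $D_{-S}$ is $D$ without the people in $S$. Consider any $\varepsilon$-DP lower bound that has confidence $1-\beta$ on all inputs. By group privacy between $D$ and $D_{-S}$, on *every* dataset it falls short by at least $\mathrm{DS}_{\log(1/2\beta)/\varepsilon}(D)$ with probability at least $1/2$. Conversely, given a public bound $N\ge\|D\|$, the shifted inverse mechanism of Fang, Dong, and Yi [FDY22] outputs $\hat\nu$ with
$$\mathbb P\big[\mathrm{DC}(D)-\mathrm{DS}_K(D)\le\hat\nu\le\mathrm{DC}(D)\big]\ge1-\beta,\qquad K=O\big(\tfrac1\varepsilon\log\tfrac N\beta\big).\tag{2}$$
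It searches over all sets of $K$ people. This takes quasi-polynomial time even when $\varepsilon$ and $\beta$ are constants.

The two mechanisms can be far apart. Let $K+1$ people hold the same $y$ items, so that $\mathrm{DS}_K(D)=0$ and $\mathrm{DC}(D;\ell)=\min\{y,(K+1)\ell\}$. Take $\varepsilon\le1$ and $\beta\le1/4$. Whenever the noise in (1) is negative, the error of (1) is at least $y/(K+1)$, for every $\hat\ell$. This can be $\Omega(N/K^2)$.

### 1.1 Our Contributions

All algorithms below are given a public size bound $N$. Running times are in expectation, and $\log$ is the natural logarithm. Our lower bounds apply to the following relaxation of (2).

**Definition 1.1 (Accuracy).** An algorithm $\mathcal M$ is *$(A,K)$-accurate* at size $N$ if every $D$ with $\|D\|\le N$ satisfies
$$\mathbb P\big[\,|\mathcal M(D)-\mathrm{DC}(D)|\le A\cdot(\mathrm{DS}_K(D)+1)\,\big]\ge 3/4.$$

**Hypothesis 1.2 (Planted Clique Needs Time $n^{\Omega(\log n)}$).** There are constants $\theta\in(0,\frac12)$ and $c_0>0$ such that no randomized algorithm running in time $n^{c_0\log n}$ does both of the following for all large $n$: it accepts $G(n,\frac12)$ with probability at most $1/3$, and it accepts $G(n,\frac12)$ with a planted $\lceil n^\theta\rceil$-clique with probability at least $2/3$.

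This is the Strongish Planted Clique Hypothesis of Manurangsi, Rubinstein, and Schramm [MRS21], except that we write a constant in the exponent where they write $n^{o(\log n)}$. It is supported by sum-of-squares lower bounds [BHK+19].

**Theorem 1.3 (Limits on Efficient Algorithms).** *Assume Hypothesis 1.2. No algorithm $\mathcal M$ is $(\varepsilon,1/N)$-DP and fits one of the following descriptions for all large $N$.*

1. ***Fixed privacy budget:*** *The budget $\varepsilon\le c$ is fixed, where $c>0$ depends only on $c_0$. The algorithm runs in time $O(N^{c/\varepsilon})$ and is $(A,K)$-accurate for*
$$A=2^{\sqrt{\varepsilon\log N}},\qquad K=2^{(\varepsilon\log N)^{1/4}}.$$
2. ***High confidence:*** *The constants $\varepsilon>0$ and $C\ge1$ are arbitrary. The algorithm runs in time $N^{o(\log N/(\log\log N)^4)}$, is $(\log^CN,\log^CN)$-accurate, and satisfies $\mathbb P[\mathcal M(D)>\mathrm{DC}(D)]\le1/N$ whenever $\|D\|\le N$.*
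3. ***Fully polynomial time:*** *The constant $C\ge 1$ is arbitrary, and $\gamma>0$ depends only on $C,c_0,\theta$. The algorithm takes $\varepsilon\in(0,1]$ as input, runs in time $O((N/\varepsilon)^C)$, and is $(N^\gamma,(\log(N)/\varepsilon)^C)$-accurate.*

Part 3 says that a polynomial loss against (2) is unavoidable for any algorithm with a running time like that of [KS23]. Part 2 says that, for fixed $\varepsilon$ and $\beta=1/N$, exhaustive search has the optimal exponent up to a factor $O((\log\log N)^4)$.

Part 1 leaves room for a polynomial-time algorithm for each fixed $\varepsilon$ and $\beta$. We show that one exists, with the matching exponent.

**Theorem 1.4 (Guarantees of the Matching Algorithm).** *Let $\varepsilon\in(0,1]$, $\beta\in(0,\frac12)$, and $N\ge2$. The algorithm $\mathcal M$ given in Algorithm 1 has the following properties, where $K=O\big(\frac1\varepsilon\log\frac1\beta\cdot\log N\big)$.*

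- ***Privacy:*** *$\mathcal M$ is $\varepsilon$-DP on datasets of every size.*
- ***Accuracy:*** *If $\|D\|\le N$, then*
$$\mathbb P\big[\mathrm{DC}(D)-25(\mathrm{DS}_K(D)+1)\le\mathcal M(D)\le\mathrm{DC}(D)\big]\ge1-\beta.$$
- ***Computational efficiency:*** *If $\|D\|\le N$, then $\mathcal M$ runs in time $N^{O(\log(1/\beta)/\varepsilon)}$.*

Theorem 1.4 needs no hypothesis. For constant $\beta$ its radius is $O(\log(N)/\varepsilon)$. For fixed $\varepsilon$ this is optimal under pure DP, regardless of running time (Lemma 3.4). So, under Hypothesis 1.2 and for small fixed $\varepsilon$, the complexity of $(A,K)$-accuracy is $N^{\Theta(1/\varepsilon)}$ throughout the range from $(25,\,O(\log(N)/\varepsilon))$ to the values in Part 1.

The constant in our exponent is large, and we do not propose Algorithm 1 for practical use. We also do not determine the optimal exponent for $\beta$ strictly between a constant and $1/N$.

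**The hard datasets.** The people are the vertices of a graph. The items are a sparse random sample of its $r$-cliques, each held by its $r$ vertices. In $G(n,\frac12)$, no small group of people is the sole holder of many items, so the algorithm must be very accurate.

A clique on $s=\Theta(\log n)$ vertices, on the other hand, is the sole holder of a random number of items. This number has standard deviation $2^{\Theta(r)}$ and is independent of everyone else's data. Once the deviation exceeds $e^{\varepsilon s}$ times the allowed error, no private algorithm can track it.

The true count is easy to compute without privacy. Hence we can detect the clique by checking whether the algorithm is wrong. Taking $r=\Theta(\varepsilon\log n)$ and $N=n^r$ turns the bound $n^{\Omega(\log n)}$ into $N^{\Omega(1/\varepsilon)}$.

**Exponential contribution bounds.** We now describe the algorithm. Let $X=\bigcup_iu_i$, and let $H(x)=\{i:x\in u_i\}$ be the set of holders of $x$. The items lost by deleting $S$ are
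$$X_D(S):=\{x\in X:H(x)\subseteq S\}.$$
For weights $w\in\mathbb R^X$, write $w(B)=\sum_{x\in B}w_x$. By the max-flow min-cut theorem, $\mathrm{DC}(D;\ell)$ is the maximum of $w(X)$ over $w\in[0,1]^X$ subject to $w(X_D(S))\le\ell|S|$ for all $S$. We replace this linear cap with an exponential one.

Fix an integer $h\geq 2$ and let $\lambda=1+1/h$. For an integer $j\ge0$, call a pair $(z,w)\in[0,\infty)\times[0,2]^X$ *$j$-admissible* if
$$z+w(X_D(S))\le\lambda^{j+|S|}\qquad\text{for all }S\subseteq[n].\tag{3}$$
Deleting a person shifts $j$ by one, and the slack $z$ absorbs the items that disappear. We use two linear programs:
$$F_j(D):=\max\big\{z+w(X):\ w\in[0,1]^X,\ (z,w)\text{ is $j$-admissible}\big\},\tag{4}$$
$$\kappa_j(D):=\left\lceil\min\left\{\sum_{i}t_i:\ \begin{array}{l}t\in[0,1]^n,\ w\in[0,1]^X,\ (0,2w)\text{ is $j$-admissible},\\ w_x\ge1-t_i\text{ for all }x\in X,\ i\in H(x)\end{array}\right\}\right\rceil.\tag{5}$$
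The first is the capped count. The second measures, fractionally, how many people must be set aside for the cap to hold.

Unlike $\mathrm{DC}(D;\ell)$, the value $F_j(D)$ does not have bounded sensitivity, so we cannot simply add noise to it. Instead we give each candidate output $y$ a loss:
$$L_j(D,y):=\max\Big\{\lambda^j,\ \ y-F_j(D)+3\lambda^j,\ \ \tfrac14\sup_{k\ge j}\lambda^{j-k}\big(F_k(D)-y\big)\Big\},$$
$$L(D,y):=\min_{j\ge0}\ \lambda^{\kappa_j(D)}L_j(D,y).\tag{6}$$
The minimum exists because $L_j\ge\lambda^j$. We show that one person changes $L$ by a factor of at most $\lambda^4$.

> **Algorithm 1: Distinct Count with Exponential Contribution Bounds**
>
> **Input:** a dataset $D$ and parameters $N,\varepsilon,\beta$.
>
> 1. Set $p=\lceil\log_2(1/\beta)\rceil+4$, $\ h=\lceil8p/\varepsilon\rceil$, and $\lambda=1+1/h$.
> 2. Let $Y=\{-20N,\dots,N\}$.
> 3. Compute $L(D,y)$ for all $y\in Y$, as described in Appendix B.
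> 4. Return $y\in Y$ with probability proportional to $L(D,y)^{-p}$.

**Efficient computation.** There are $2^n$ constraints in (3). However, if $S$ is a most violated one, then each person in $S$ holds a $1/(h+1)$ fraction of the weight of $X_D(S)$. So $S$ is fractionally covered, with total weight $h+1$, by the holder sets that it contains. Also, $|S|=O(h\log N)$. An entropy argument shows that only $N^{O(h)}$ sets have both properties, and we can list them all.

Appendix A proves Theorem 1.3 and the privacy and accuracy claims of Theorem 1.4. Appendix B proves the running time.

## 2 Related Work

The closest works are [KS23] and [FDY22]. The R2T mechanism of Dong, Fang, Yi, Tao, and Machanavajjhala [DFY+22] can be applied to $\mathrm{DC}(D;\ell)$, and it has a guarantee of the same kind as [KS23].

It was known that evaluating the loss function of the shifted inverse mechanism is NP-hard in general (see [FDY22, KS23]), and [FDY22] propose polynomial-time relaxations for this reason. That hardness concerns the exact evaluation of one particular function. Theorem 1.3 applies to every private algorithm and allows slack in both the error and the radius. We are not aware of an earlier running-time lower bound of this kind for distinct counts. Nor are we aware of an earlier polynomial-time algorithm that is $(O(1),O(\log N))$-accurate for fixed $\varepsilon$.

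Linder, Raskhodnikova, Smith, and Steinke [LRSS25] extend down-sensitivity guarantees to arbitrary black-box functions. Steinke and Steinke [SS25] and Brown, Linder, Majid, and Singhal [BLMS26] reduce the number of evaluations by working with smaller subsets of the data, under a statistical notion of accuracy. All three papers prove query lower bounds, using functions that are accessible only through an oracle. Our function is explicit and computable in linear time.

Epasto, Lyu, and Manurangsi [ELM26] prove space lower bounds for private distinct counting on streams. Georgiev and Hopkins [GH22] use group privacy to transfer average-case hardness to private high-dimensional estimation. We use group privacy in the same spirit, for a one-dimensional output.

Our proofs borrow several ideas.

- Computing $\mathrm{DS}_K$ is the densest $K$-subhypergraph problem, which [MRS21] show to be hard to approximate under their hypothesis. Our reduction must additionally open a gap in the radius and make the hidden count unpredictable.
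- Our clique count uses the peeling argument of Kleitman and Winston [KW82]. The unpredictability step is a packing argument [HT10].
- Exponential discounting and polynomially decaying noise come from the smooth sensitivity framework of Nissim, Raskhodnikova, and Smith [NRS07]. That framework does not apply directly, because the local sensitivity of $\mathrm{DC}$ is infinite.
- Sequences that interleave on neighboring datasets come from [FDY22].
- Lemma B.1 is a variant of the entropy bound of Friedgut and Kahn [FK98]. Marx [Mar08] used that bound to enumerate vertex sets with small fractional covers. Our sets have logarithmic size, so we need the dependence on their size to be only singly exponential.

## 3 Technical Background on Differential Privacy

Two datasets are *neighboring* if one is obtained from the other by deleting one person.

**Definition 3.1 (Differential Privacy).** An algorithm $\mathcal M$ is $(\varepsilon,\delta)$-DP if $\mathbb P[\mathcal M(D)\in B]\le e^\varepsilon\,\mathbb P[\mathcal M(D')\in B]+\delta$ for all neighboring $D,D'$ and all measurable $B$. It is $\varepsilon$-DP, or pure DP, if this holds with $\delta=0$.

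Iterating the definition gives the following.

**Lemma 3.2 (Group Privacy).** *If $\mathcal M$ is $(\varepsilon,\delta)$-DP and $|S|=s$, then*
$$\mathbb P[\mathcal M(D)\in B]\le e^{\varepsilon s}\big(\mathbb P[\mathcal M(D_{-S})\in B]+s\delta\big).$$

We use the exponential mechanism with score $-\log L$.

**Lemma 3.3 (Exponential Mechanism [MT07]).** *Let $Y$ be finite. Suppose that $L>0$ and that $L(D',y)\le e^\eta L(D,y)$ for all neighboring $D,D'$ and all $y\in Y$. Then sampling $y$ with probability proportional to $L(D,y)^{-p}$ is $2p\eta$-DP.*

A standard packing argument shows why the radius must be logarithmic. Compare the locality lower bound of [LRSS25].

**Lemma 3.4 (Smallest Possible Radius).** *Let $A,K$ be positive integers. If $\mathcal M$ is $\varepsilon$-DP and $(A,K)$-accurate at size $N$, then $e^{\varepsilon(K+1)}\ge\lfloor N/(K+1)\rfloor/(4A)$.*

*Proof.* Let $y$ be a multiple of $3A$ with $0\le y<\lfloor N/(K+1)\rfloor$, and let $K+1$ people hold the same $y$ items. This dataset has size at most $N$ and has $\mathrm{DS}_K=0$. By Lemma 3.2, the output on the empty dataset lies in $[y-A,y+A]$ with probability at least $\frac34e^{-\varepsilon(K+1)}$. These intervals are disjoint, and there are at least $\lfloor N/(K+1)\rfloor/(3A)$ of them. ∎

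## A Proofs

We begin with the lower bounds. For an $n$-vertex graph, let $m:=\lceil40\log n\rceil$.

**Lemma A.1 (Small Sets Contain Few Cliques).** *With probability $1-o(1)$, the graph $G\sim G(n,\frac12)$ has the following property. For all integers $K\ge1$ and $r\le m/2$, every set of at most $K$ vertices contains at most*
$$\binom mr(K+1)^{\lceil\log_{4/3}K\rceil}$$
*cliques of size $r$.*

*Proof.* By Hoeffding's inequality, a fixed set of $u>m$ vertices spans at least $\frac34\binom u2$ edges with probability at most $e^{-u(u-1)/16}\le n^{-2u}$. Take a union bound over all such sets. With probability $1-o(1)$, every set $U$ with $|U|>m$ has a vertex with at most $\frac34|U|$ neighbors in $U$. Assume this holds.

Let $b=\binom mr=\max_{i\le r}\binom mi$. We show by induction on $t$ that, for each $i\le r$, a set $U$ with $|U|\le\min\{K,(4/3)^t\}$ contains at most $b(K+1)^t$ cliques of size $i$. The cases $t=0$ and $i=0$ are immediate.

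Otherwise, repeatedly delete a vertex of minimum degree from $U$ until at most $m$ vertices remain. At most $b$ cliques of size $i$ survive. Every other one has a first deleted vertex $v$. Its remaining vertices form an $(i-1)$-clique among the neighbors of $v$ that were present when $v$ was deleted, and there are at most $\frac34|U|$ such neighbors. The total is therefore at most $b+Kb(K+1)^{t-1}\le b(K+1)^t$. ∎

The next lemma is the reduction. It is unconditional.

> **Algorithm 2: Clique Test**
>
> **Input:** a graph $G$ on $[n]$, integers $r,R$, and an algorithm $\mathcal M$.
>
> 1. Keep each $r$-clique of $G$ independently with probability $q=1/\big(R\binom mr\big)$.
> 2. Let $u_i$ be the set of kept cliques that contain $i$, and let $D=(u_1,\dots,u_n)$.
> 3. Run $\mathcal M$ on $D$ with size bound $N=n^r$.
> 4. Accept if and only if $|\mathcal M(D)-\mathrm{DC}(D)|>R^2$.

**Lemma A.2 (Private Counting Detects Cliques).** *Let $n$ exceed a sufficiently large absolute constant. Let $r,s,R$ be integers with*
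$$3\le r\le m/2,\qquad m\le s\le n,\qquad s^2\le R\le(s/m)^{r/8}.\tag{7}$$
*Put $N=n^r$ and $K_R=\big\lfloor2^{\frac12\sqrt{\log_2R}}\big\rfloor$. Let $\mathcal M$ be $(\varepsilon,\delta)$-DP and $(R,K_R)$-accurate at size $N$. Suppose that one of the following holds:*

*(i) $e^{\varepsilon s}\le R$ and $\delta\le R^{-2}$.*

*(ii) $\mathbb P[\mathcal M(D)>\mathrm{DC}(D)]\le\beta$ whenever $\|D\|\le N$, and $e^{\varepsilon s}(\beta+s\delta)\le1/10$.*

*Then Algorithm 2 accepts $G(n,\frac12)$ with probability at most $0.3$, and it accepts every graph containing an $s$-clique with probability at least $0.8$. Apart from its one call to $\mathcal M$, it takes time $N\cdot n^{O(1)}$.*

*Proof.* The running time is clear, and $\|D\|\le n+r\binom nr\le N$. Since $R\ge m^2$, we have $R\to\infty$ as $n\to\infty$, uniformly over the parameters. Write $K=K_R$.

**Random graphs:** Let $G$ satisfy Lemma A.1. Since $1/\log_2(4/3)<2.41$, we have
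$$\lceil\log_{4/3}K\rceil\cdot\log_2(K+1)\le0.61\log_2R+O\big(\sqrt{\log R}\big)\le\log_2R.$$
So every set $S$ of at most $K$ vertices contains at most $R\binom mr=1/q$ cliques of size $r$.

The items in $X_D(S)$ are exactly the kept cliques inside $S$. Hence $|X_D(S)|$ is a sum of independent indicators with total mean at most $1$, and $\mathbb E[e^{|X_D(S)|}]\le e^{e-1}$. By Markov's inequality,
$$\mathbb P\big[|X_D(S)|\ge2K\log n\big]\le e^2n^{-2K}.$$
Take a union bound over the at most $n^K$ sets of size $\min\{K,n\}$. With probability $1-o(1)$,
$$\mathrm{DS}_K(D)+1\le2K\log n+1\le R.$$
The last step uses $K=R^{o(1)}$ and $\log n\le s\le\sqrt R$. On such a dataset, accuracy gives error at most $R^2$ with probability at least $3/4$. So the test accepts with probability at most $1/4+o(1)$.

**Graphs with a clique:** Fix a graph $G$ with a clique $S$ of size $s$. Let $B$ be the number of kept $r$-cliques inside $S$, so that
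$$\mathrm{DC}(D)=\mathrm{DC}(D_{-S})+B.$$
The dataset $D_{-S}$ depends only on the coins of cliques not contained in $S$. It is therefore independent of $B$. The variable $B$ is binomial, with
$$\mathbb E[B]=\frac{\binom sr}{R\binom mr}\ge\frac{(s/m)^r}{R}\ge R^7,\qquad V:=\mathrm{Var}[B]=(1-q)\,\mathbb E[B]\ge R^7/2.$$

Suppose (i) holds. For $|\phi|\le\pi$ we have $|1-q+qe^{\mathrm i\phi}|\le\exp(-2q(1-q)\phi^2/\pi^2)$. By Fourier inversion, every value of $B$ has probability at most
$$\frac1{2\pi}\int_{\mathbb R}e^{-2V\phi^2/\pi^2}\,d\phi\le V^{-1/2}.$$
Apply Lemma 3.2 for each outcome of the coins in Step 1, and then average. Since $B$ is independent of $\mathcal M(D_{-S})-\mathrm{DC}(D_{-S})$, we get
$$\begin{aligned}
\mathbb P[\text{reject}]&\le e^{\varepsilon s}\Big(\mathbb P\big[|\mathcal M(D_{-S})-\mathrm{DC}(D_{-S})-B|\le R^2\big]+s\delta\Big)\\
&\le R\Big((2R^2+1)\sqrt{2/R^7}+R^{-3/2}\Big)=O(R^{-1/2}).
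\end{aligned}$$

Suppose (ii) holds. By Chebyshev's inequality, $B>R^2$ with probability $1-o(1)$. For any such outcome of the coins, rejection implies $\mathcal M(D)>\mathrm{DC}(D_{-S})$. By Lemma 3.2, this has probability at most $e^{\varepsilon s}(\beta+s\delta)\le1/10$. ∎

*Proof of Theorem 1.3.* In each part we choose parameters for Lemma A.2 such that $s\le\lceil n^\theta\rceil$ and the test has expected time $o(n^{c_0\log n})$. Stopping the test after 100 times its expected time bound changes its acceptance probabilities by at most $0.01$. This contradicts Hypothesis 1.2.

All inequalities below are for large $n$, and we take $\delta=1/N$. We use the fact that $(A,K)$-accuracy is preserved when $A$ or $K$ increases. We may assume that $C$ is an integer.

**Fixed privacy budget:** Let $c=\min\{10^{-3},c_0/20000\}$, and fix a rational $a\in[400\varepsilon,450\varepsilon]$. Choose
$$s=256m,\qquad r=\lceil am\rceil,\qquad R=2^r.$$
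Then (7) holds. Also $\varepsilon s\le0.64r\le\log R$ and $\delta=n^{-r}\le R^{-2}$, so (i) holds.

Since $r\ge16\varepsilon\log n$, we have $r^2\ge16\varepsilon\log N$. This gives $A\le R$ and $\log_2K\le\frac12\sqrt r$, so $\mathcal M$ is $(R,K_R)$-accurate.

Finally, $r\le19000\varepsilon\log n$ and $c/\varepsilon\ge1$. So the test takes time
$$N^{c/\varepsilon}n^{O(1)}\le n^{0.95c_0\log n+O(1)}.$$

**High confidence:** Choose
$$s=256m,\qquad r=\lceil36C^2(\log\log n)^2\rceil,\qquad R=2^r.$$
Then (7) holds. We have $e^{\varepsilon s}=n^{O(1)}$, while $\beta=\delta=n^{-r}$ and $r\to\infty$. So (ii) holds.

Since $\log N=r\log n\le\log^2n$, we have
$$\log_2(\log^CN)\le3C\log\log n\le\tfrac12\sqrt r.$$
Thus $\mathcal M$ is $(R,K_R)$-accurate. The logarithm of the running time of the test is
$$O(r\log n)+o\Big(\frac{r^2\log^2n}{(\log\log n)^4}\Big)=o(\log^2n).$$

**Fully polynomial time:** Fix positive rationals $a\le\min\{1,c_0/(2C)\}$ and $b\le\min\{\theta,a/(240C^2)\}$. Choose
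$$r=\lceil a\log n\rceil,\qquad s=\lceil n^b\rceil,\qquad R=\lfloor N^{b/9}\rfloor,\qquad\varepsilon=1/s,\qquad\gamma=b/10.$$
Since $(s/m)^{r/8}=N^{b/8-o(1)}$, condition (7) holds. So does (i), and $N^\gamma\le R$.

The radius $K=(s\log N)^C$ is at most $n^{2bC}$. Moreover,
$$\log_2R\ge\tfrac{ab}{15}\log_2^2n\ge(4bC\log_2n)^2.$$
Hence $\log_2K\le\frac12\sqrt{\log_2R}$, and $\mathcal M$ is $(R,K_R)$-accurate. The test takes time $N^Cn^{O(1)}\le n^{(c_0/2)\log n+O(1)}$. ∎

*Remark.* If the algorithm in Part 2 ran in polynomial time, then the test would take time $n^{O((\log\log n)^2)}$. So ruling out polynomial time in Part 2 needs only that planted clique requires time $n^{\log^\alpha n}$ for some $\alpha>0$, as conjectured in [GHJS26].

We turn to the algorithm.

**Lemma A.3 (Properties of the Linear Programs).** *For every dataset $D$ and every $j\ge0$:*

*(a) $\mathrm{DC}(D)-\mathrm{DS}_{2\kappa_j(D)}(D)\le F_j(D)\le\mathrm{DC}(D)+\lambda^j$.*

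*(b) If $D'$ is a neighbor of $D$, whether larger or smaller, then $F_j(D)\le F_{j+1}(D')$ and $\kappa_{j+1}(D')\le\kappa_j(D)+1$.*

*Proof.* Both programs are feasible, with $w=0$, $z=0$, and $t\equiv1$.

(a) The constraint for $S=\emptyset$ says that $z\le\lambda^j$, which gives the upper bound. For the lower bound, let $(t,w)$ be optimal in (5), and let $T=\{i:t_i\ge1/2\}$. Then $|T|\le2\kappa_j(D)$. Each item $x\notin X_D(T)$ has a holder outside $T$, so $2w_x\ge1$. Hence the indicator of $X\setminus X_D(T)$, together with $z=0$, is feasible in (4).

(b) Let $D^+$ be $D^-$ with one more person $i$. Let $X_0=X_{D^+}(\{i\})$ be the set of new items.

First, let $(z,w)$ be $j$-admissible for $D^-$, and extend $w$ by zero on $X_0$. Since $X_{D^+}(S)\setminus X_0\subseteq X_{D^-}(S\setminus\{i\})$, the result is $j$-admissible for $D^+$, and hence $(j+1)$-admissible. This gives $F_j(D^-)\le F_{j+1}(D^+)$. The same extension with $t_i=1$ gives $\kappa_{j+1}(D^+)\le\kappa_j(D^-)+1$.

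Second, let $(z,w)$ be $j$-admissible for $D^+$. For $S\not\ni i$, the set $X_{D^+}(S\cup\{i\})$ is the disjoint union of $X_0$ and $X_{D^-}(S)$. Therefore
$$\big(z+w(X_0)\big)+w(X_{D^-}(S))\le\lambda^{j+1+|S|}.$$
So $z+w(X_0)$ and the restriction of $w$ form a $(j+1)$-admissible pair for $D^-$ with the same objective value. This gives $F_j(D^+)\le F_{j+1}(D^-)$. Decreasing $z$ preserves admissibility, so restricting a solution of (5) gives $\kappa_{j+1}(D^-)\le\kappa_j(D^+)$. ∎

*Proof of Theorem 1.4.*

**Privacy:** Let $D,D'$ be neighbors, and fix $y$ and $j$. We bound the three terms of $L_{j+1}(D',y)$ using Lemma A.3(b) in both directions.

The first term is $\lambda^{j+1}\le\lambda L_j(D,y)$. The second satisfies
$$y-F_{j+1}(D')+3\lambda^{j+1}\le\big(y-F_j(D)+3\lambda^j\big)+\tfrac3h\lambda^j\le\lambda^3L_j(D,y).$$
For the third, every $k\ge j+1$ satisfies
$$\tfrac14\lambda^{j+1-k}\big(F_k(D')-y\big)\le\lambda^2\cdot\tfrac14\lambda^{j-(k+1)}\big(F_{k+1}(D)-y\big)\le\lambda^2L_j(D,y).$$
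Since $\kappa_{j+1}(D')\le\kappa_j(D)+1$, minimizing over $j$ gives
$$L(D',y)\le\lambda^4L(D,y)\le e^{4/h}L(D,y).$$
By Lemma 3.3, the algorithm is $(8p/h)$-DP, and $8p/h\le\varepsilon$.

**Accuracy:** Fix $D$ with $\|D\|\le N$, and drop it from the notation. Put
$$K=4h\lceil\log_2(12N)\rceil,\qquad f=\mathrm{DC}(D),\qquad\Delta=\mathrm{DS}_K(D)+1\le f+1\le N.$$
Since $\lambda^h\ge2$, we have $\lambda^{K/2}\ge(12N)^2$. Write $W(y)=L(y)^{-p}$ and $Z=\sum_{y\in Y}W(y)$.

By Lemma A.3(a), $F_k\le f+\lambda^k$ for all $k$. Hence
$$L_j(y)\le\max\Big\{\lambda^j,\ \ y-F_j+3\lambda^j,\ \ \tfrac14\big(\max\{f-y,0\}+\lambda^j\big)\Big\}.\tag{8}$$

*Step 1: The normalizing constant.* Let $j^*$ be the least index with $a:=\lambda^{j^*}\ge2\Delta$, so that $a\le3\Delta$. Every $S$ satisfies $2|X_D(S)|\le\lambda^{j^*+|S|}$. For $|S|\le K$ this follows from the choice of $j^*$, and for $|S|>K$ it follows from $\lambda^K\ge2N$. Thus $t\equiv0$, $w\equiv1$ is feasible in (5). It follows that $\kappa_{j^*}=0$ and $F_{j^*}\ge f$.

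By (8), $L(f-g)\le a$ for all $g\in[2a,3a]$. This interval contains at least $2\Delta$ integers, and the corresponding points $f-g$ lie in $Y$. Therefore
$$Z\ge2\Delta\,(3\Delta)^{-p}.\tag{9}$$
Also by (8),
$$L(y)\le y-f+3a\le10N\qquad\text{for }f<y\le N.\tag{10}$$

*Step 2: Overestimates.* Let $y=f+d\in Y$ with $d\ge1$. We claim that at least $d$ points of $Y$ have weight at least $2^pW(y)$.

Let $j$ attain the minimum in $L(y)$, and put $Q=y-F_j+3\lambda^j$. By Lemma A.3(a) and (10),
$$d+2\lambda^j\le Q\le L_j(y)\le L(y)\le10N.$$
Let $g\in[Q/2,3Q/2]$. At the point $f-g$, the three terms in (8) are $\lambda^j$, $\ Q-d-g$, and $(g+\lambda^j)/4$. Each is at most $Q/2$. Hence
$$L(f-g)\le\lambda^{\kappa_j}Q/2\le L(y)/2.$$
There are at least $\lfloor Q\rfloor\ge d$ such integers $g$, and each has $-15N\le f-g\le N$. This proves the claim.

For $\tau>0$, let $c(\tau)$ be the number of $y\in Y$ with $W(y)>\tau$. Let $c_+(\tau)$ be the number of these with $y>f$. If $c_+(\tau)>0$ and $f+d$ is the largest point that it counts, then the claim gives $c_+(\tau)\le d\le c(2^p\tau)$. Therefore
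$$\sum_{y\in Y,\ y>f}W(y)=\int_0^\infty c_+(\tau)\,d\tau\le\int_0^\infty c(2^p\tau)\,d\tau=2^{-p}Z.$$

*Step 3: Underestimates.* Let $y=f-g$ with $g>25\Delta$, and let $j$ attain the minimum in $L(y)$.

If $2\kappa_j\le K$, then $F_j\ge f-\Delta$ by Lemma A.3(a). The third term of $L_j$, with $k=j$, then gives $L(y)\ge(g-\Delta)/4$. Otherwise, $L(y)\ge\lambda^{K/2}\ge(12N)^2$.

Since $|Y|\le22N$, we obtain
$$\sum_{y\in Y,\ y<f-25\Delta}W(y)\le\int_{24\Delta}^\infty\Big(\frac4v\Big)^pdv+\frac{22N}{(12N)^{2p}}=\frac{24\Delta}{p-1}(6\Delta)^{-p}+\frac{22N}{(12N)^{2p}}.$$
Divide by (9), and use $1\le\Delta\le N$ and $p\ge6$. The output is below $f-25\Delta$ with probability at most
$$\frac{12}{p-1}2^{-p}+11N(48N)^{-p}\le4\cdot2^{-p}.$$
Together with Step 2, the failure probability is at most $5\cdot2^{-p}\le\beta$.

**Computational efficiency:** This is Lemma B.4 below. ∎

## B Implementing the Linear Programs

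Let $\mathcal H$ be a family of subsets of $[n]$. Say that $S\subseteq[n]$ is *$\rho$-covered* by $\mathcal H$ if there are weights $c_e\ge0$ on the members $e\in\mathcal H$ *contained in $S$* such that
$$\sum_ec_e\le\rho\qquad\text{and}\qquad\sum_{e\ni i}c_e\ge1\ \text{ for every }i\in S.$$
Let $\mathcal F(\mathcal H,\rho,\sigma)$ be the family of $\rho$-covered sets of size at most $\sigma$. It always contains $\emptyset$.

**Lemma B.1 (Few Sets Are Covered).** $\ |\mathcal F(\mathcal H,\rho,\sigma)|\le\exp(\sigma)\cdot(1+|\mathcal H|)^\rho$.

*Proof.* Let $S$ be uniform on $\mathcal F=\mathcal F(\mathcal H,\rho,\sigma)$. Define the random variables $\pi_i=\mathbb P[\,i\in S\mid S\cap[i-1]\,]$. By the chain rule for entropy,
$$\log|\mathcal F|=\mathbb E\Big[\sum_{i\in S}\log\frac1{\pi_i}\Big]+\sum_{i\in[n]}\mathbb E\Big[(1-\pi_i)\log\frac1{1-\pi_i}\Big].$$
Since $(1-\pi_i)\log\frac1{1-\pi_i}\le\pi_i$, the second sum is at most $\mathbb E|S|\le\sigma$.

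For $e\in\mathcal H$, let $Z_e=\prod_{i\in e}\mathbf 1[i\in S]/\pi_i$, with the convention $0/0=0$. Given $S\cap[i-1]$, the factor for $i$ has mean at most one, and all earlier factors are determined. Removing the factors from last to first shows that $\mathbb E[Z_e]\le1$.

Now let $(c_e)$ be a cover of $S$. Each $\log(1/\pi_i)$ is nonnegative, so
$$\sum_{i\in S}\log\frac1{\pi_i}\le\sum_{e\subseteq S}c_e\sum_{i\in e}\log\frac1{\pi_i}=\sum_{e\subseteq S}c_e\log Z_e\le\rho\log\Big(1+\sum_{e\in\mathcal H}Z_e\Big).$$
By Jensen's inequality, the right side has expectation at most $\rho\log(1+|\mathcal H|)$. ∎

**Lemma B.2 (Listing the Covered Sets).** *For integers $\rho,\sigma\geq 0$, the family $\mathcal F(\mathcal H,\rho,\sigma)$ can be listed in time $\exp(\sigma)(1+|\mathcal H|)^\rho\cdot\mathrm{poly}(n,|\mathcal H|,\rho)$.*

*Proof.* Let $\mathcal H_i=\{e\cap[i]:e\in\mathcal H\}$ and $\mathcal F_i=\mathcal F(\mathcal H_i,\rho,\sigma)$. Then $\mathcal F_0=\{\emptyset\}$, and $\mathcal F_n$ is the family we want.

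If $S\in\mathcal F_i$, then intersecting each member of its cover with $[i-1]$ shows that $S\cap[i-1]\in\mathcal F_{i-1}$. So we can compute $\mathcal F_i$ by testing $T$ and $T\cup\{i\}$ for each $T\in\mathcal F_{i-1}$. Each test is a linear program of polynomial size. Lemma B.1 bounds the size of every $\mathcal F_i$. ∎

For a dataset $D$ with $f=\mathrm{DC}(D)$, define
$$\mathcal F_D:=\mathcal F\big(\{H(x):x\in X\},\ h+1,\ \lfloor(h+1)\log(1+2f)\rfloor\big).$$
By Lemma B.1, $|\mathcal F_D|\le(1+2f)^{2(h+1)}$.

**Lemma B.3 (Covered Sets Suffice).** *Let $j\ge0$ and $(z,w)\in[0,\infty)\times[0,2]^X$. If the inequality in (3) holds for all $S\in\mathcal F_D$, then it holds for all $S\subseteq[n]$.*

*Proof.* Let $S$ maximize $\lambda^{-|S|}\big(z+w(X_D(S))\big)$, and suppose that the maximum exceeds $\lambda^j$. Put $\omega=w(X_D(S))$. Since $\emptyset\in\mathcal F_D$, we have $z\le\lambda^j$. Thus $\omega>0$ and
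$$\lambda^{|S|}<1+\omega/\lambda^j\le1+2f.$$
As $\log\lambda\ge1/(h+1)$, this gives $|S|\le(h+1)\log(1+2f)$.

For each $i\in S$, maximality gives $z+w(X_D(S\setminus\{i\}))\le(z+\omega)/\lambda$. So the items of $X_D(S)$ that are held by $i$ have total weight at least
$$(1-1/\lambda)(z+\omega)\ge\omega/(h+1).$$
For each $x\in X_D(S)$, add weight $(h+1)w_x/\omega$ to the set $H(x)\subseteq S$. This is a cover of $S$ with total weight $h+1$. Hence $S\in\mathcal F_D$, although its constraint is violated. This is a contradiction. ∎

**Lemma B.4 (Running Time).** *Algorithm 1 can be implemented exactly on every dataset. If $\|D\|\le N$, it takes expected time $N^{O(h)}=N^{O(\log(1/\beta)/\varepsilon)}$.*

*Proof.* We first show that (6) involves only finitely many levels. Let $J\ge0$ be the least integer with $\lambda^J\ge hf$. For $k\ge J$ we have $\lambda^k+f\le\lambda^{k+1}$ and $2f\le\lambda^k$. So $z=\lambda^k$, $w\equiv1$ is feasible in (4), and $t\equiv0$, $w\equiv1$ is feasible in (5). Hence
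$$F_k=f+\lambda^k\quad\text{and}\quad\kappa_k=0\qquad\text{for all }k\ge J.$$

For these $k$, the quantity $\lambda^{j-k}(F_k-y)$ equals $\lambda^j+\lambda^{j-k}(f-y)$. If $y\le f$, it is nonincreasing in $k$. If $y>f$, it is below $\lambda^j$ and does not affect $L_j$. So for $j\le J$, we may restrict the supremum in $L_j$ to $k\le J$. For $j\ge J$, we have
$$L_j(D,y)=\max\big\{\lambda^j,\ y-f+2\lambda^j,\ (f-y+\lambda^j)/4\big\},$$
which increases with $j$. So we may also restrict the minimum in (6) to $j\le J$.

Now let $\|D\|\le N$, so that $J=O(h\log(hN))$. We list $\mathcal F_D$ in time $N^{O(h)}$ by Lemma B.2. By Lemma B.3, each $F_j$ and $\kappa_j$ with $j\le J$ is given by an explicit linear program with $O(N)$ variables and $N^{O(h)}$ constraints. Its coefficients are rationals with $\mathrm{poly}(h,\log N)$ bits, so it can be solved exactly in time $N^{O(h)}$.

The weights $L(D,y)^{-p}$ are then rationals with $N^{O(h)}$ bits. We clear denominators and sample exactly by drawing a uniform integer below their sum. With rejection sampling from fair bits, this takes at most two attempts in expectation. ∎
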